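\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A sharp worst-case observation threshold for weak constraint four-dimensional variational data assimilation with Lipschitz models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many direct observations are needed for the global minimiser of the nonlinear weak constraint 4D-Var cost function to stay close to the truth. The model has a global Lipschitz constant $\mu>1$ per time step, the error covariances are bounded by $\sigma^2I$, and a fraction $\rho$ of the variables is observed at each time. If $\rho>1-1/\mu$ and the locations are drawn afresh and uniformly at random at each time, then the expected fraction of variables with analysis error above $U\sigma$ tends to zero as $U\to\infty$, uniformly in the model, the dimension and the window length. If $\rho<1-1/\mu$, then in every sufficiently large dimension there is a smooth model for which, with suitable covariances and window lengths, a fixed fraction of the variables has errors of order one as $\sigma\to0$. This happens even if the locations are chosen adaptively. We determine the worst-case fraction exactly in the limit of large dimension. For random locations we also bound the number of eigenvalues near zero of the associated saddle point matrices.

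\vspace{\baselineskip}
\noindent{\bf Keywords:} data assimilation, weak constraint 4D-Var, observation networks, entropy, saddle point systems.
\end{abstract}

\section{Introduction}\label{sec:intro}
In numerical weather prediction, only a small part of the state is observed at any time, and the rest has to be inferred through a model that amplifies errors. Weak constraint four-dimensional variational data assimilation (4D-Var) does this by searching for the trajectory that best fits a background state, the observations and the model equations \cite{Tremolet06}. This trajectory is called the analysis. Since the model equations may be violated, the method can be applied over long time windows \cite{Fisher05}, and its linearised subproblems can be written as saddle point systems that admit parallel computation in time \cite{Fisher17}.

Dau\v{z}ickait\.{e} et al.\ \cite{DLSL} examined how these systems depend on the number of observations. They bounded the spectra and established the direction in which the extreme eigenvalues move when an observation is added. Their work leads to a quantitative question about the underlying nonlinear problem: how many observations are enough? With chaotic models the cost function can have many minima \cite{Pires96}, and experiments suggest that estimation becomes reliable only when a critical fraction of the variables is observed \cite{Whartenby13,Ye15}.

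The accuracy results for nonlinear models that we know of assume that the observation operator suits the model. Law et al.\ \cite{Law16} and Sanz-Alonso and Stuart \cite{SanzAlonso15} prove long-time accuracy of filters from a squeezing property, which they verify for the Lorenz 96 model when two thirds of the variables are observed frequently. Paulin et al.\ \cite{Paulin19} treat 4D-Var for deterministic models on a fixed window under observability assumptions. The stability theory of full information estimation assumes incremental detectability (see Chapter 4 of \cite{Rawlings17}). Randomly available observations have been studied for the Kalman filter by Sinopoli et al.\ \cite{Sinopoli04} and for ensemble filters by Abedini et al.\ \cite{Abedini25}.

We assume only that the model has a global Lipschitz constant $\mu>1$ per step in the Euclidean norm, that the error covariances are bounded by $\sigma^2I$, and that a fraction $\rho$ of the variables is observed directly at each time. We show that, in the worst case over such models and in large dimension, the critical fraction is
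\[
\rho=1-1/\mu .
\]
Above it, observations placed independently at random at each time make the analysis accurate to $O(\sigma)$ in all but an arbitrarily small expected fraction of the variables. The constants do not depend on the dimension or on the window length. Below it, we construct in every large dimension a smooth model on which, for suitable covariances and long windows, the analysis fails for every way of placing the observations. The two results match quantitatively: in the limit of large dimension, the worst-case fraction of variables whose errors are not $O(\sigma)$ is
\begin{equation}\label{eq:phistar}
\varphi^*=\max\{t\in[0,1-\rho]:\ G(t)\le t\log\mu\},\qquad\text{where}\quad G(t)=\int_0^t\log\frac{1-s}{1-\rho-s}\,ds .
\end{equation}

A contraction argument does not give this threshold. Removing a random fraction $\rho$ of the components of a given error vector multiplies its mean square by $1-\rho$, which suggests the stronger condition $\rho>1-1/\mu^2$. Moreover, that argument does not apply to 4D-Var, because the analysis is selected after all the observation locations are known, and its errors can lie wherever the observations happen not to be. We count information instead. Keeping a fraction $t$ of the variables away from the observations takes about $G(t)$ units of information per variable and time step. A model trajectory whose large errors occupy a fraction $t$ of the variables can supply only about $t\log\mu$. The upper bound combines the predictive quantisation used in data-rate theorems \cite{Tatikonda04,Liberzon18} with a comparison in the spirit of entropy compression \cite{Moser09}, repeated over a sequence of error scales. The lower bound combines a horseshoe-type map with random covering designs \cite{ErdosSpencer74}.

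Section~\ref{sec:var} sets out the assimilation problem. Section~\ref{sec:upper} states the main theorem and proves the upper bounds, and Section~\ref{sec:lower} constructs the model that attains them. In Section~\ref{sec:eig} we relate the threshold to the spectra of the saddle point matrices. Conclusions and open questions are in Section~\ref{sec:concl}.

\section{Variational Data Assimilation}\label{sec:var}
The true states $x^t_0,\dots,x^t_N\in\R^n$ and the observations $y_0,\dots,y_N\in\R^q$ satisfy
\[
x^t_0=x^b+\eta_0,\qquad x^t_{i+1}=m_i(x^t_i)+\eta_{i+1},\qquad y_i=H_ix^t_i+\epsilon_i ,
\]
where $x^b$ is the background state. The errors $\eta_0$, $\eta_i$ ($i\ge1$) and $\epsilon_i$ are independent centred Gaussian vectors with positive definite covariances $B$, $Q_i$ and $R_i$, none of which need be diagonal. We assume throughout that, for some $\mu>1$ and $\sigma>0$,
\begin{gather}
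\|m_i(x)-m_i(x')\|\le\mu\|x-x'\|\quad\text{for all } x,x'\in\R^n \text{ and all } i,\label{eq:lip}\\
B\preceq\sigma^2I,\qquad Q_i\preceq\sigma^2I,\qquad R_i\preceq\sigma^2I .\label{eq:cov}
\end{gather}
Here $\|\cdot\|$ is the Euclidean norm. We write $x^j$ for the $j$-th component of $x$, and $V=(N+1)n$ for the number of unknowns.

The matrix $H_i$ selects the components in a set $\Omega_i\subset\{1,\dots,n\}$ of size $q=\rho n$. The observed fraction $\rho\in(0,1)$ is a fixed rational number, and $n$ is always such that $\rho n$ is an integer. The network $\Omega_0,\dots,\Omega_N$ is called \emph{random} if its sets are uniformly distributed and independent of each other and of the errors. It is called \emph{adaptive} if each $\Omega_i$ is a measurable function of $y_0,\dots,y_{i-1}$ and of auxiliary randomness that is independent of the errors. Deterministic and random networks are special cases of adaptive ones.

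\subsection{Weak constraint 4D-Var}
An analysis is a measurably chosen global minimiser of the continuous and coercive function
\begin{equation}\label{eq:J}
J(\bx)=\frac12\|x_0-x^b\|^2_{B^{-1}}+\frac12\sum_{i=1}^N\|x_i-m_{i-1}(x_{i-1})\|^2_{Q_i^{-1}}+\frac12\sum_{i=0}^N\|y_i-H_ix_i\|^2_{R_i^{-1}},
\end{equation}
where $\bx=(x_0,\dots,x_N)$ and $\|v\|_C^2=v^TCv$. More generally, we call a random trajectory $\bx$ \emph{admissible} if $\E J(\bx)\le V$. It may depend on the data and the network in any way. Since $\E J(\bx^t)=(N+1)(n+q)/2\le V$, any trajectory that fits the data at least as well as the truth is admissible. In particular, every analysis is admissible.

With $e_i=x_i-x^t_i$, we measure the accuracy of $\bx$ by the expected fraction of large errors,
\begin{equation}\label{eq:F}
F(U)=\frac1V\,\E\,\#\{(i,j):\ |e_i^j|>U\sigma\}.
\end{equation}
We denote by $\Phi_n(U)$ the supremum of $F(U)$ for a random network in dimension $n$, taken over all $N$, $\sigma$ and $x^b$, all models and covariances satisfying \eqref{eq:lip} and \eqref{eq:cov}, and all analyses.

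\subsection{Incremental formulation}\label{sec:incr}
Gauss--Newton minimisation of \eqref{eq:J} replaces $m_i$ by a Jacobian $M_i$, which satisfies $\|M_i\|\le\mu$. Let $\bL$ be the block lower bidiagonal matrix with identity blocks on the diagonal and $-M_0,\dots,-M_{N-1}$ below it. Let $\bD=\mathrm{diag}(B,Q_1,\dots,Q_N)$, $\bR=\mathrm{diag}(R_i)$ and $\bH=\mathrm{diag}(H_i)$. The three coefficient matrices compared in \cite{DLSL} are
\[
\mathcal{A}_3=\begin{pmatrix}\bD&0&\bL\\0&\bR&\bH\\\bL^T&\bH^T&0\end{pmatrix},\qquad
\mathcal{A}_2=\begin{pmatrix}\bD&\bL\\\bL^T&-\bH^T\bR^{-1}\bH\end{pmatrix},\qquad
\mathcal{A}_1=\bL^T\bD^{-1}\bL+\bH^T\bR^{-1}\bH .
\]
We write $\theta_1,\dots,\theta_V$ for the singular values of $(\bL^T\ \bH^T)$, and $\tau_{min}$ for the smallest eigenvalue of $\mathrm{diag}(\bD,\bR)$.

\section{Accuracy of the analysis}\label{sec:upper}
The function $G$ in \eqref{eq:phistar} is continuous, increasing and strictly convex on $[0,1-\rho]$. It satisfies $G(0)=0$, $G'(0)=-\log(1-\rho)$ and $G(1-\rho)=h(\rho)$, where $h(t)=-t\log t-(1-t)\log(1-t)$. Hence
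\begin{equation}\label{eq:regimes}
\varphi^*=0\iff\rho\ge1-1/\mu,\qquad\qquad\varphi^*=1-\rho\iff h(\rho)\le(1-\rho)\log\mu .
\end{equation}
Our main result is the following.

\begin{theorem}\label{th:main}
Fix $\mu>1$ and $\rho\in(0,1)$, and assume \eqref{eq:lip} and \eqref{eq:cov}.
\begin{enumerate}
\item[(a)] Let $\rho>1-1/\mu$. There are $C,c>0$, depending only on $\mu$ and $\rho$, such that for a random network, all $n$ and $N$, and every admissible trajectory,
\[
F(U)\le C\exp\big(-c\sqrt{\log U}\big),\qquad U\ge1 .
\]
\item[(b)] For every $\varepsilon>0$ there are $U_0$ and $n_0$, depending only on $\mu$, $\rho$ and $\varepsilon$, such that for a random network, all $n\ge n_0$, all $N$, and every admissible trajectory,
\[
F(U)\le\varphi^*+\varepsilon,\qquad U\ge U_0 .
\]
\item[(c)] Let $\rho<1-1/\mu$ and $0<\varphi<\varphi^*$. For every sufficiently large $n$ there is a $C^\infty$ map $f:\R^n\to\R^n$, with Lipschitz constant at most $\mu$, that has the following property. Take
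\begin{equation}\label{eq:params}
m_i=f,\quad x^b=0,\quad B=\sigma^2I,\quad Q_i=\sigma^4I,\quad R_i=\sigma^4I,\quad N=\lceil\sigma^{-3}\rceil,
\end{equation}
and any adaptive network. With probability tending to one as $\sigma\to0$, uniformly in the network, every global minimiser of $J$ has $|e_i^j|>1/2$ for at least $\varphi n$ components $j$ at each time $i<N$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:limit}
$\Phi_n(U)\to\varphi^*$ as $\min\{n,U\}\to\infty$. The limit is zero if and only if $\rho\ge1-1/\mu$.
\end{cor}
\begin{proof}
The upper bound is part (b). If $0<\varphi<\varphi^*$ and $n$ is large, letting $\sigma\to0$ in part (c) gives $\Phi_n(U)\ge\varphi$ for every $U$. The last statement follows from \eqref{eq:regimes}.
\end{proof}

We prove parts (a) and (b) in this section and part (c) in Section~\ref{sec:lower}.

\subsection{Preliminaries}
We write $\Ent$ for Shannon entropy, with natural logarithms. Two standard results are needed.

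\begin{theorem}[See Chapters 2 and 8 of Cover and Thomas \cite{Cover06}]\label{th:ent}
Entropy is subadditive, is concave in the distribution, and is not increased by conditioning or by applying a function. An integer-valued random variable $X$ with $\E X^2\le v$ satisfies $\Ent(X)\le\frac12\log\big(2\pi e(v+\frac1{12})\big)$.
\end{theorem}

\begin{theorem}[Kirszbraun's Theorem, see Section 2.10.43 of Federer \cite{Federer69}]\label{th:kirsz}
A Lipschitz map from a subset of $\R^n$ to $\R^k$ extends to $\R^n$ with the same Lipschitz constant.
\end{theorem}

We also use that $h(t)\le t\log(e/t)$, and that the right hand side is increasing on $[0,1]$. The probability that a uniformly distributed $\Omega_i$ misses a given set of $k\le n-q$ components is
\[
\pi(k)=\prod_{j=0}^{k-1}\frac{n-q-j}{n-j}.
\]
Let $G_n$ be the piecewise linear function on $[0,1-\rho]$ with $G_n(k/n)=-n^{-1}\log\pi(k)$. Its slope on $(k/n,(k+1)/n)$ is $G'(k/n)$. Thus $G_n$ is increasing and convex, and
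\begin{equation}\label{eq:Gn}
G_n(t)\ge G'(0)\,t,\qquad G\big((t-1/n)_+\big)\le G_n(t)\le G(t),
\end{equation}
where $t_+=\max\{t,0\}$. In particular, $G_n\to G$ uniformly.

The first lemma says that the error of an admissible trajectory nearly follows a Lipschitz recursion and is nearly invisible to the observations. Put $f_i(v)=m_i(x^t_i+v)-m_i(x^t_i)$ and $w_i=e_i-f_{i-1}(e_{i-1})$, where $e_i$, $w_i$ and $f_i$ are zero for $i<0$. The maps $f_i$ are $\mu$-Lipschitz and are determined by $\bx^t$.

\begin{lemma}\label{lem:res}
If $\bx$ is admissible, then $\E\sum_{i=0}^N\big(\|w_i\|^2+\|H_ie_i\|^2\big)\le8\sigma^2V$.
\end{lemma}
\begin{proof}
Up to sign, each of the vectors $w_i$ and $H_ie_i$ is the difference between a residual of $\bx$ in \eqref{eq:J} and the same residual of $\bx^t$. By \eqref{eq:cov}, the squared Euclidean norms of the residuals of a trajectory sum to at most $2\sigma^2J$. The sum in the lemma is therefore at most $4\sigma^2(J(\bx)+J(\bx^t))$.
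\end{proof}

The second lemma says that any set that avoids a random network has large entropy. Let $\Omega=\{(i,j):j\in\Omega_i\}$.

\begin{lemma}\label{lem:avoid}
Let the network be random, and let $S$ be a random subset of $\{0,\dots,N\}\times\{1,\dots,n\}$ with $S\cap\Omega=\emptyset$ almost surely. Then $\Ent(S\mid\bx^t)\ge V\,G_n(\E|S|/V)$.
\end{lemma}
\begin{proof}
Let $S'$ be a possible value of $S$, with $k_i$ elements at time $i$. The network is independent of $\bx^t$, so
\[
\mathbb{P}(S=S'\mid\bx^t)\le\mathbb{P}(\Omega\cap S'=\emptyset)=\prod_{i=0}^N\pi(k_i)=\exp\Big(-n\sum_{i=0}^NG_n(k_i/n)\Big).
\]
Take minus the logarithm at $S'=S$, take expectations, and apply Jensen's inequality to $G_n$.
\end{proof}

\subsection{A recursion over error scales}
We now show that the positions of the very large errors have a short description, whose length is governed by the number of moderately large errors.

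\begin{lemma}\label{lem:rec}
Let the network be random and $\bx$ admissible. Let $u\ge1$, let $T\ge1$ be an integer, and let $\Delta,\phi\in(0,1]$ with $F(u)\le\phi$. Put $U=26\,T\mu^Tu/\sqrt\Delta$. Then $F(U)-\Delta\le1-\rho$ and
\begin{equation}\label{eq:rec}
G_n\big((F(U)-\Delta)_+\big)\le\phi\log\mu+\frac\phi T\log\frac{70T}{\phi^2}+\Delta\log\frac e\Delta .
\end{equation}
\end{lemma}
\begin{proof}
By rescaling the state we may take $\sigma=1$. Put $\Lambda=5T\mu^T$.

\emph{Step 1: quantisation.} Fix $o\in\{0,\dots,T-1\}$ and call $i\in\{0,\dots,N\}$ a checkpoint if $i\equiv o\pmod T$. Starting from $z_{-1}=0$, define $\hat z_i=f_{i-1}(z_{i-1})$. If $i$ is not a checkpoint, put $z_i=\hat z_i$. At a checkpoint, define a symbol $s_i^j$ and the value $z_i^j$ for each $j$ as follows.
\begin{itemize}
\item If $|e_i^j|\le u$, then $s_i^j=*$ and $z_i^j=0$.
\item Otherwise, $s_i^j$ is $(e_i^j-\hat z_i^j)/u$ rounded towards zero to an integer, and $z_i^j=\hat z_i^j+us_i^j$.
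\end{itemize}
The symbols and $\bx^t$ determine all the vectors $\hat z_i$. We have $\|z_i-e_i\|\le u\sqrt n$ at every checkpoint and at $i=-1$. For every $i\ge 0$ we have $\|\hat z_i-e_i\|\le\mu\|z_{i-1}-e_{i-1}\|+\|w_i\|$. Iterating this at most $T$ times gives
\[
\|\hat z_i-e_i\|\le D_i:=\mu^T\Big(u\sqrt n+\sum_{k=i-T+1}^i\|w_k\|\Big).
\]
The numbers $D_i$ do not depend on $o$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:res},
\begin{equation}\label{eq:D}
\E\sum_{i=0}^ND_i^2\le\mu^{2T}(2u^2+16T^2)V\le\Lambda^2u^2V .
\end{equation}

\emph{Step 2: the entropy of the symbols.} Each time $i$ is a checkpoint for exactly one offset $o$, so each pair $(i,j)$ receives exactly one symbol as $o$ varies. Let $s$ be the symbol of an independent, uniformly chosen pair. By subadditivity and concavity, the entropies of the $T$ symbol sequences sum to at most $V\Ent(s)$.

We have $\mathbb{P}(s\ne*)=F(u)$, and \eqref{eq:D} gives $\E[s^2;\,s\ne*]\le\Lambda^2$. If $F(u)=0$, then $\Ent(s)=0$. Otherwise, Theorem~\ref{th:ent} applied to the distribution of $s$ given $s\ne*$ yields
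\[
\Ent(s)\le h(F(u))+F(u)\log\frac{5\Lambda}{\sqrt{F(u)}}\le F(u)\Big(T\log\mu+\log\frac{70T}{F(u)^2}\Big).
\]
The last expression is increasing in $F(u)\in(0,1]$. We can therefore fix an offset $o$ whose symbol sequence $\mathbf{s}$ satisfies
\begin{equation}\label{eq:ents}
\Ent(\mathbf{s})\le V\Big(\phi\log\mu+\frac\phi T\log\frac{70T}{\phi^2}\Big).
\end{equation}

\emph{Step 3: a set that avoids the network.} For this offset, let $Z=\{(i,j):|\hat z_i^j|>U/2\}$ and $S=Z\setminus\Omega$. If $|e_i^j|>U$ and $(i,j)\notin Z$, then $|\hat z_i^j-e_i^j|>U/2$. Hence \eqref{eq:D} gives
\[
\E|Z|\ge VF(U)-4\Lambda^2u^2V/U^2 .
\]
If $(i,j)\in Z\cap\Omega$, then either $|\hat z_i^j-e_i^j|>U/4$, or $e_i^j$ is a component of $H_ie_i$ of modulus greater than $U/4$. By \eqref{eq:D} and Lemma~\ref{lem:res},
\[
\E|Z\cap\Omega|\le16(\Lambda^2u^2+8)V/U^2\le22\Lambda^2u^2V/U^2 .
\]
Since $26\Lambda^2u^2/U^2\le\Delta$, we obtain $\E|Z\cap\Omega|\le\Delta V$ and $F(U)-\Delta\le\E|S|/V\le1-\rho$.

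Subadditivity and concavity, applied to the $V$ membership indicators of $Z\cap\Omega$, give $\Ent(Z\cap\Omega)\le V\Delta\log(e/\Delta)$. The set $S$ is determined by $\bx^t$, $\mathbf{s}$ and $Z\cap\Omega$, so
\[
\Ent(S\mid\bx^t)\le\Ent(\mathbf{s})+V\Delta\log(e/\Delta).
\]
Together with \eqref{eq:ents} and Lemma~\ref{lem:avoid}, this proves \eqref{eq:rec}.
\end{proof}

\subsection{Bounds above the threshold}
\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Put $g_0=G'(0)$. The assumption says that $g_0>\log\mu$. By \eqref{eq:Gn} and Lemma~\ref{lem:rec}, if $F(u)\le\phi$, then
\[
g_0F(U)\le\phi\log\mu+\frac\phi T\log\frac{70T}{\phi^2}+\Delta\log\frac e\Delta+g_0\Delta .
\]
Take $T=\lceil C_1\log(e/\phi)\rceil$ and $\Delta=\phi^2/C_1$. As $C_1\to\infty$, the last three terms divided by $\phi$ tend to zero uniformly in $\phi\in(0,1]$. Fix $C_1=C_1(\mu,\rho)\ge1$ so that their sum is at most $\phi(g_0-\log\mu)/2$. Then
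\[
F(U)\le\vartheta\phi,\qquad\vartheta=\frac{g_0+\log\mu}{2g_0}<1,\qquad\log\frac Uu\le C_2\log\frac e\phi ,
\]
with $C_2=C_2(\mu,\rho)$. Starting from $u_0=1$ and $\phi=1$, we obtain numbers $u_k\ge1$ with $F(u_k)\le\vartheta^k$ and $\log u_k\le C_3k^2$, where $C_3=C_3(\mu,\rho)$. Since $F$ is nonincreasing, the result for a given $U\ge1$ follows on taking $k=\lfloor\sqrt{\log U/C_3}\rfloor$.
\end{proof}

The bound also controls the whole state vector at most times.

\begin{cor}
Under the assumptions of Theorem~\ref{th:main}(a), there is $C'=C'(\mu,\rho)$ such that, for every $\delta\in(0,1]$, the expected fraction of times $i$ at which $\max_j|e_i^j|>\sigma\exp(C'\log^2(n/\delta))$ is at most $\delta$.
\end{cor}
\begin{proof}
The expected fraction of times with $\max_j|e_i^j|>U\sigma$ is at most $nF(U)$, and $n\ge2$.
\end{proof}

Part (a) is false for fixed stations. If $m_i(x)=\mu x$, the covariances equal $\sigma^2I$ and $\Omega_i$ does not depend on $i$, then the analysis error in every unobserved component grows like $\mu^i$.

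\subsection{Bounds for any observed fraction}
\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Lemma~\ref{lem:res} gives $F(U)\le1-\rho+8/U^2$, which settles the case $\varphi^*=1-\rho$. Otherwise we may assume that $\varphi^*+\varepsilon<1-\rho$. The function $G(t)-t\log\mu$ has a positive minimum $\gamma$ on $[\varphi^*+\varepsilon/2,1-\rho]$. Choose $n_0$ so that $G_n(t)\ge t\log\mu+\gamma/2$ on this interval for all $n\ge n_0$. Choose $T$ and $\Delta\le\varepsilon/2$ with
\[
T^{-1}\log(70T)+\Delta\log(e/\Delta)+\Delta\log\mu\le\gamma/4 .
\]
Put $u_k=(26T\mu^T/\sqrt\Delta)^k$ and suppose that $F(u_{k+1})>\varphi^*+\varepsilon$. The middle term on the right of \eqref{eq:rec} is largest at $\phi=1$, so Lemma~\ref{lem:rec} with $\phi=F(u_k)$ gives
\[
(F(u_{k+1})-\Delta)\log\mu+\gamma/2\le F(u_k)\log\mu+\gamma/4-\Delta\log\mu .
\]
Thus $F(u_{k+1})\le F(u_k)-\gamma/(4\log\mu)$. Since $F$ is nonincreasing with values in $[0,1]$, we must have $F(u_k)\le\varphi^*+\varepsilon$ once $k>4\log\mu/\gamma$.
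\end{proof}

The cost function entered these proofs only through Lemma~\ref{lem:res}. Hence parts (a) and (b) also hold for a local minimiser or an unconverged iterate with $\E J(\bx)\le KV$, $K\ge1$, provided that $\sigma$ is replaced by $\sigma\sqrt K$ in \eqref{eq:F}.

\section{A model that attains the bounds}\label{sec:lower}
We construct a model with two regimes. The true trajectory stays near a stable equilibrium at the origin. Far from the origin there are orbits that carry about $\varphi n$ large values and move them between components. For every network, one of these orbits keeps all its large values unobserved. Its future moves are stored in the low-order digits of the values, and the expansion of the model brings these digits up when they are needed. The values are grouped in layers of very different magnitudes, so that digits of a higher layer can steer a lower layer at a negligible cost in Lipschitz constant.

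\subsection{System setup}
Fix $\varphi<\varphi_1<\varphi^*$ and put $g_1=G(\varphi_1)/\varphi_1$. By strict convexity, $g_1<\log\mu$. Choose $\nu$ with $e^{g_1}<\nu<\mu$. Then choose an integer $T$ and a number $\lambda\in(0,1/18)$ such that
\begin{equation}\label{eq:choice}
\beta:=\big\lfloor\log_2(\nu^{T-1}/50)\big\rfloor>\frac{Tg_1}{\log2},\qquad\nu_1:=\frac{\nu}{\sqrt{1-9\lambda}}<\mu .
\end{equation}
These constants do not depend on $n$. Put
\[
\kappa=\lfloor\sqrt n\rfloor,\qquad L=\lfloor\varphi_1n/(\kappa+1)\rfloor,\qquad n_l=n-(l-1)(\kappa+1),\quad l=1,\dots,L .
\]
For large $n$ we have $L\kappa\ge\varphi n$. There will be $L$ layers, each occupying $\kappa+1$ components. The next lemma gives each layer a list of routes of length $T$, indexed by bit strings.

\begin{lemma}\label{lem:routes}
For sufficiently large $n$ there are integers $c_1,\dots,c_L$ and sets $P_l(k,r)\subset\{1,\dots,n_l\}$ of size $\kappa+1$, where $0\le k<T$ and $r\in\{0,1\}^{c_l}$, such that for every $l$:
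\begin{enumerate}
\item[(i)] $c_1+\dots+c_l\le l\beta\kappa$;
\item[(ii)] $|P_l(k,r)\cap P_l(k',r')|\le\lambda\kappa$ whenever $(k,r)\ne(k',r')$;
\item[(iii)] for any sets $O_0,\dots,O_{T-1}\subset\{1,\dots,n_l\}$ of size $q$, there is $r$ with $P_l(k,r)\cap O_k=\emptyset$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
A uniformly chosen $(\kappa+1)$-subset of $\{1,\dots,n_l\}$ misses a given set of size $q$ with probability $\pi_l=\pi(l(\kappa+1))/\pi((l-1)(\kappa+1))$. Let $c_l$ be the least integer with $2^{c_l}\ge Tn\,\pi_l^{-T}$. By \eqref{eq:Gn} and convexity, $-\log\pi(k)\le kg_1$ for $k\le\varphi_1n$. Therefore
\[
(c_1+\dots+c_l)\log2\le l\big(\log(2Tn)+T(\kappa+1)g_1\big),
\]
and (i) follows from \eqref{eq:choice} for large $n$.

Fix $l$ and choose the sets $P_l(k,r)$ independently and uniformly. For given $O_0,\dots,O_{T-1}$, the probability that no $r$ works is at most $\exp(-2^{c_l}\pi_l^T)\le e^{-Tn}$. So (iii) fails with probability at most $(2/e)^{Tn}$.

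Since $-\log\pi_l\le(\kappa+1)G'(\varphi_1)$, the number of sets is $T2^{c_l}=e^{O(\kappa)}$. Since $n_l\ge\rho n$, two of them share more than $\lambda\kappa$ elements with probability at most
\[
2^{\kappa+1}\Big(\frac{\kappa+1}{\rho n}\Big)^{\lambda\kappa}=\exp\big(-\tfrac12\lambda\kappa\log n+O(\kappa)\big).
\]
So (ii) also fails with probability tending to zero. Both estimates are uniform in $l$.
\end{proof}

\emph{Positions.} Given a phase $k\in\{0,\dots,T-1\}$ and routes $r=(r_1,\dots,r_L)$ with $r_l\in\{0,1\}^{c_l}$, define disjoint sets $S_1,\dots,S_L$ successively. The set $S_l$ is the image of $P_l(k,r_l)$ under the increasing bijection from $\{1,\dots,n_l\}$ onto $\{1,\dots,n\}\setminus(S_1\cup\dots\cup S_{l-1})$. It depends only on $k$ and $r_1,\dots,r_l$. Let $\iota_{S_l}:\R^\kappa\to\R^n$ place a vector in the $\kappa$ smallest elements of $S_l$, in order, and put zeros elsewhere. The largest element of $S_l$ is left blank. For $v=(v_1,\dots,v_L)$ with $v_l\in[1,3]^\kappa$, define
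\[
X(k,r,v)=\nu^k\sum_{l=1}^LA_l\,\iota_{S_l}(v_l),\qquad A_l=A^{L-l},
\]
where $A>1$ is chosen below. The $l$-th term is called layer $l$. The vector $X(k,r,v)$ has $L\kappa$ nonzero components, each at least $1$.

\emph{Digits.} Let $\delta=10\nu^{1-T}$, which is at most $1/10$ because $\beta\ge1$. A ball of radius $\delta\sqrt\kappa$ in $\R^\kappa$ has volume at most $(5\delta)^\kappa$. Hence a maximal $\delta\sqrt\kappa$-separated subset of $[1,2]^\kappa$ has at least $(5\delta)^{-\kappa}\ge2^{\beta\kappa}$ points. Translating $[0,\delta/2]^\kappa$ by $2^{\beta\kappa}$ of these points gives cubes
\[
E(\omega)\subset[1,3]^\kappa,\qquad\omega\in\{0,1\}^{\beta\kappa},
\]
at mutual distance at least $\delta\sqrt\kappa/2$. Let $\Psi$ map each of these cubes onto $[1,3]^\kappa$ by a translation and a dilation with factor $4/\delta$.

For $\omega=(\omega_1,\dots,\omega_L)$ with $\omega_l\in\{0,1\}^{\beta\kappa}$, concatenate the strings $\omega_l$ and cut off consecutive initial pieces of lengths $c_1,\dots,c_L$. Call these pieces $r^+(\omega)=(r_1^+,\dots,r_L^+)$. By Lemma~\ref{lem:routes}(i), $r_l^+$ depends only on $\omega_1,\dots,\omega_l$, and every tuple of routes arises in this way.

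\emph{Cells and dynamics.} The cells are the compact convex sets
\[
\Gamma(k,r,\omega)=\{X(k,r,v):\ v_l\in E(\omega_l)\text{ for all }l\},
\]
together with the cell $\{0\}$. Let $\K$ be their union. Define $g(0)=0$ and, on $\Gamma(k,r,\omega)$,
\[
g(X(k,r,v))=\begin{cases}X(k+1,r,v),&k<T-1,\\X\big(0,r^+(\omega),(\Psi v_1,\dots,\Psi v_L)\big),&k=T-1.\end{cases}
\]

\subsection{Properties of the model}
\begin{lemma}\label{lem:lipg}
If $A$ is sufficiently large, then the cells are pairwise disjoint and the Lipschitz constant of $g$ on $\K$ is less than $\mu$.
\end{lemma}
\begin{proof}
Within one cell, $g$ multiplies distances in each layer by $\nu$ if $k<T-1$, and by $4\nu^{1-T}/\delta=2/5$ if $k=T-1$. It also multiplies the norm of each layer by at most $\nu$, because $\nu^{T-1}\ge3$. Hence $\|g(x)\|\le\nu\|x\|$, which deals with the cell $\{0\}$.

Now take $x\in\Gamma(k,r,\omega)$ and $x'\in\Gamma(k',r',\omega')$ with different labels. Let $l$ be the first index with $(k,r_l,\omega_l)\ne(k',r'_l,\omega'_l)$. In particular, $l=1$ if $k\ne k'$. Each layer with index less than $l$ has the same position in $x$ and $x'$, and the same position in $g(x)$ and $g(x')$. On these positions, distances are multiplied by at most $\nu$. All other layers lie in the complementary positions, both before and after $g$ is applied. It therefore suffices to consider the layers $l,\dots,L$.

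Let $\xi,\xi'$ be layer $l$ of $x,x'$, and let $\xi_+,\xi'_+$ be layer $l$ of $g(x),g(x')$. We claim that
\begin{equation}\label{eq:layer}
\|\xi-\xi'\|\ge A_l\delta/2,\qquad\|\xi_+-\xi'_+\|\le\nu_1\|\xi-\xi'\| .
\end{equation}
Note that $\|\xi_+-\xi'_+\|^2\le\|\xi_+\|^2+\|\xi'_+\|^2$, since both vectors are nonnegative.

Suppose first that $(k,r_l)=(k',r'_l)$, so that $\omega_l\ne\omega'_l$. Then $\xi$ and $\xi'$ have the same position, and $\|\xi-\xi'\|\ge A_l\nu^k\delta\sqrt\kappa/2$. If $k<T-1$, the distance is multiplied by exactly $\nu$. If $k=T-1$, then $\|\xi-\xi'\|\ge5A_l\sqrt\kappa$, whereas $\|\xi_+-\xi'_+\|\le3A_l\sqrt{2\kappa}$. So \eqref{eq:layer} holds.

Suppose next that $(k,r_l)\ne(k',r'_l)$. The two positions are obtained from $P_l(k,r_l)$ and $P_l(k',r'_l)$ by the same bijection, so they share at most $\lambda\kappa$ elements. Hence $\xi^T\xi'\le9\lambda\kappa A_l^2\nu^{k+k'}\le9\lambda\|\xi\|\|\xi'\|$, and
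\[
\|\xi-\xi'\|^2\ge(1-9\lambda)\big(\|\xi\|^2+\|\xi'\|^2\big),\qquad\|\xi_+-\xi'_+\|^2\le\nu^2\big(\|\xi\|^2+\|\xi'\|^2\big).
\]
Again \eqref{eq:layer} follows.

In each of $x$, $x'$, $g(x)$ and $g(x')$, the layers with index greater than $l$ have total norm at most $3\nu^T\sqrt n\,A_l/A$. By \eqref{eq:layer}, including them changes the two distances by at most $\zeta\|\xi-\xi'\|$, where $\zeta=12\nu^T\sqrt n/(\delta A)$. If $\zeta<1$, then $x\ne x'$ and distances are multiplied by at most $(\nu_1+\zeta)/(1-\zeta)$. This is less than $\mu$ for large $A$.
\end{proof}

Fix such an $A$. The map $g$ has an unobserved orbit for every network.

\begin{lemma}\label{lem:orbit}
For any sets $\Omega_0,\dots,\Omega_N$ of size $q$, there are nonzero cells $\Gamma_i$ and points $z_i\in\Gamma_i$, $0\le i\le N$, such that $z_{i+1}=g(z_i)$ and the sets $S_1,\dots,S_L$ of $\Gamma_i$ are all disjoint from $\Omega_i$.
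\end{lemma}
\begin{proof}
Extend the network so that it consists of a whole number of blocks of $T$ times. In each block, choose $r_1,\dots,r_L$ successively. Once $S_1,\dots,S_{l-1}$ avoid the observed set at each phase, that set lies in their complement and corresponds to a subset of $\{1,\dots,n_l\}$ of size $q$. Lemma~\ref{lem:routes}(iii) then provides $r_l$.

In each block except the last, choose $\omega$ so that $r^+(\omega)$ is the tuple of routes of the next block. In the last block, choose any $\omega$ and any $v_l\in E(\omega_l)$. Working backwards through the blocks, let $v_l\in E(\omega_l)$ be the preimage under $\Psi$ of the vector $v_l$ of the next block. The points $X(k,r,v)$, taken in order, form the orbit.
\end{proof}

We now extend $g$ to a smooth model. We add two small terms. One makes all states far from $\K$ visible to the observations. The other lets trajectories near the nonzero cells fit the data slightly better than trajectories near the origin.

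For a nonzero cell $\Gamma$, let $g_\Gamma$ be the affine map on $\R^n$ that agrees with $g$ on $\Gamma$ and depends only on the $L\kappa$ components that are nonzero on $\Gamma$. It is $\nu$-Lipschitz. Let $j(\Gamma)$ be the blank element of $S_1$, and put $\psi_\Gamma(x)=x^{j(\Gamma)}$, which vanishes on $\Gamma$. For $\Gamma=\{0\}$, put $g_\Gamma=0$ and $\psi_\Gamma=0$. Let $\one$ be the vector of ones and $\one_j$ the $j$-th unit vector.

\begin{lemma}\label{lem:ext}
There are $d\in(0,1/(10\mu)]$, $\gamma\in(0,1/(40\sqrt n)]$ and a $\mu$-Lipschitz $C^\infty$ map $f:\R^n\to\R^n$ such that:
\begin{enumerate}
\item[(i)] $f(x)=g_\Gamma(x)+\gamma\psi_\Gamma(x)\one$ if $\dist(x,\Gamma)\le d/2$; in particular, $f(x)=0$ if $\|x\|\le d/2$;
\item[(ii)] every component of $f(x)$ is at least $2\gamma d$ if $\dist(x,\K)\ge3d$;
\item[(iii)] $\|f(x)\|\le d/4$ if $\|x\|\le3d$.
\end{enumerate}
\end{lemma}
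\begin{proof}
Let $\K_t=\{x:\dist(x,\K)\le t\}$. On $\K_{4d}$, set $\tilde g=g_\Gamma$ and $\psi=\psi_\Gamma$ within distance $4d$ of $\Gamma$. There are finitely many cells, and they are at positive distances from each other. So by Lemma~\ref{lem:lipg}, for small $d$ the map $\tilde g$ is well defined, has nonnegative components and has a Lipschitz constant $\mu_1<\mu$. Also $\psi$ is $1$-Lipschitz and $|\psi|\le4d$.

Extend both maps to $\R^n$ by Theorem~\ref{th:kirsz}. Replace the components of $\tilde g$ by their positive parts and truncate $\psi$ to $[-4d,4d]$. This preserves the Lipschitz bounds and the values on $\K_{4d}$. Put
\[
\tilde f(x)=\tilde g(x)+\gamma\big(\psi(x)+4\dist(x,\K_d)\big)\one,\qquad\gamma=n^{-1/2}\min\{(\mu-\mu_1)/5,\ 1/40\}.
\]
Then $\tilde f$ is $\mu$-Lipschitz. Let $f$ be its convolution with a smooth even probability density supported in the ball of radius $d/2$.

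Property (i) holds because $\tilde f$ is affine within distance $d$ of each cell. For the other two, let $\|x'-x\|\le d/2$. If $\dist(x,\K)\ge3d$, then $\dist(x',\K_d)\ge3d/2$, so every component of $\tilde f(x')$ is at least $\gamma(6d-4d)$. If $\|x\|\le3d$, then $\tilde g(x')=0$, $\psi(x')=0$ and $\|\tilde f(x')\|\le10\gamma d\sqrt n\le d/4$.
\end{proof}

\subsection{Minimising the cost function}
\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Take $f$ from Lemma~\ref{lem:ext} and the parameters \eqref{eq:params}. The dimension and the model are now fixed, and $\sigma\to0$. All estimates below are uniform in the network.

With probability tending to one, $\|\eta_i\|\le\sigma^{1/2}$ and $\|\epsilon_i\|\le\sigma^{1/2}$ for all $i$, and $J(\bx^t)\le2V$. We work on this event and take $\sigma$ small. By Lemma~\ref{lem:ext}(i), $x^t_i=\eta_i$ for all $i$, so $y_i=H_i\eta_i+\epsilon_i=O(\sigma^{1/2})$. Since $H_i$ is chosen before $\eta_i$ and $\epsilon_i$ are drawn, the vectors $H_i\eta_i+\epsilon_i$, $i\ge1$, are (unconditionally) independent with distribution $N(0,2\sigma^4I)$. Let $Y_i$ be the sum of the components of $y_i$. With $O_P$ and $o_P$ denoting orders in probability, it follows that
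\begin{equation}\label{eq:lln}
\sum_{i=1}^NY_i^2=(2q+o_P(1))\,\sigma^4N,\qquad\|y_0\|=O_P(\sigma),\qquad\|y_1\|=O_P(\sigma^2).
\end{equation}

\emph{Step 1: a dichotomy.} Let $\bx$ be a global minimiser. Since $J(\bx)\le2V=O(\sigma^{-3})$, all its model and observation residuals are $O(\sigma^{1/2})$. Hence $H_{i+1}f(x_i)=O(\sigma^{1/2})$, and Lemma~\ref{lem:ext}(ii) gives $\dist(x_i,\K)<3d$ for all $i<N$.

If $x_i$ is within $3d$ of a point $z$ of a nonzero cell, then $\|f(x_i)\|\ge\|g(z)\|-3\mu d\ge7/10$, and so $\|x_{i+1}\|>3d$. If $\|x_i\|\le3d$, then $\|x_{i+1}\|\le d/2$ by Lemma~\ref{lem:ext}(iii). Thus one of the following holds:
\begin{enumerate}
\item[(I)] $x_i$ is within $3d$ of a nonzero cell for every $i<N$;
\item[(II)] $\|x_i\|\le d/2$ for every $i\ge1$.
\end{enumerate}
In case (I), at each time $i<N$ at least $L\kappa\ge\varphi n$ components have error at least $1-3d-\sigma^{1/2}>1/2$. It remains to exclude case (II). There $f(x_{i-1})=0$ for $i\ge2$. Since $\|x_i\|^2+\|y_i-H_ix_i\|^2\ge\|y_i\|^2/2$, this gives
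\begin{equation}\label{eq:low}
J(\bx)\ge\frac1{4\sigma^4}\sum_{i=2}^N\|y_i\|^2 .
\end{equation}

\emph{Step 2: a trajectory of lower cost.} Apply Lemma~\ref{lem:orbit} to the realised network, and let $j_i=j(\Gamma_i)$. Note that $j_i\notin\Omega_i$. Define
\[
\tilde x_i=z_i+b_i\one_{j_i}+\tfrac12H_i^Ty_i,\qquad b_i=\gamma Y_{i+1}/6\quad(i<N),\qquad b_N=0 .
\]
The three terms of $\tilde x_i$ have disjoint supports, and $\|\tilde x_i-z_i\|=O(\sigma^{1/2})$. Hence $y_i-H_i\tilde x_i=y_i/2$, and Lemma~\ref{lem:ext}(i) gives $f(\tilde x_{i-1})=z_i+\gamma b_{i-1}\one$. Using $2\gamma^2n\le1$, we find for $i\ge1$ that
\begin{align*}
\|\tilde x_i-f(\tilde x_{i-1})\|^2+\|y_i-H_i\tilde x_i\|^2&=\tfrac12\|y_i\|^2-\gamma b_{i-1}Y_i+\|b_i\one_{j_i}-\gamma b_{i-1}\one\|^2\\
&\le\tfrac12\|y_i\|^2-\gamma b_{i-1}Y_i+2b_i^2+b_{i-1}^2 .
\end{align*}
The two terms of $J(\tilde\bx)$ at time $0$ are $O_P(\sigma^{-2})$. Summing over $i$ and inserting the values of $b_i$ gives
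\[
J(\tilde\bx)\le O_P(\sigma^{-2})+\frac1{4\sigma^4}\sum_{i=1}^N\|y_i\|^2-\frac{\gamma^2}{24\sigma^4}\sum_{i=1}^NY_i^2 .
\]
By \eqref{eq:lln} and $\sigma^{-2}=o(N)$, the right hand side of \eqref{eq:low} exceeds $J(\tilde\bx)$ by at least $(\gamma^2q/12+o_P(1))N$. So with probability tending to one, no global minimiser is of type (II).
\end{proof}

In this example the constant estimate $x_i=0$ has errors of order at most $\sigma$ in probability at each time. The failure is thus caused by minimising $J$, and not by a lack of information about the state. It cannot be detected by linearising about the truth, because there $M_i=0$ and all $\theta_k$ lie in $[1,\sqrt2]$.

\section{Eigenvalues of the saddle point formulations}\label{sec:eig}
The bounds in \cite{DLSL} involve the extreme singular values of $(\bL^T\ \bH^T)$, which are shown there to be nondecreasing as observations are added. For a random network, the number of small singular values can be bounded in terms of the exponent
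\[
\alpha=\frac{\log(1/(1-\rho))}{\log\mu}.
\]
The threshold of Theorem~\ref{th:main} corresponds to $\alpha=1$.

\begin{theorem}\label{th:eig}
Let the network be random, and let the matrices $M_i$ be independent of it, with $\|M_i\|\le\mu$. Then for every $t>0$,
\begin{equation}\label{eq:count}
\frac1V\,\E\,\#\{k:\theta_k\le t\}\le\frac2{1-\rho}\Big(\frac{3t}{\mu-1}\Big)^\alpha .
\end{equation}
For $0<\varepsilon<\tau_{min}$, the expected number of eigenvalues in $[-\varepsilon,\varepsilon]$ of each of $\mathcal{A}_3$, $\mathcal{A}_2$ and $\mathcal{A}_1$ is at most
\[
\frac{2V}{1-\rho}\Big(\frac{18\sigma^2\varepsilon}{(\mu-1)^2}\Big)^{\alpha/2}.
\]
\end{theorem}
\begin{proof}
Condition on the matrices $M_i$. For $0\preceq W\preceq I$, write $[v]_W=\|(I-W)^{1/2}v\|$.

We first claim that, if $\|M\|\le\mu$, there is $W'$ orthogonally similar to $W$ with $[Mv]_{W'}\le\mu[v]_W$ for all $v$. By compactness it suffices to treat $W\prec I$. Let $P=(I-W)^{-1}$. The ordered eigenvalues of $MPM^T$ are at most those of $\mu^2P$, so $MPM^T\preceq\mu^2P'$ for some $P'$ orthogonally similar to $P$. Then $\|P'^{-1/2}MP^{1/2}\|\le\mu$, and we take $W'=I-P'^{-1}$.

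Next let $\Pi=H_i^TH_i$ and $W''=(I-\Pi)W'(I-\Pi)$. If $W'$ is independent of $\Omega_i$, then $\E\tr W''=(1-\rho)\E\tr W$. For any $v$ and $v'$,
\[
[v']_{W''}^2=\|\Pi v'\|^2+[(I-\Pi)v']_{W'}^2,\qquad[(I-\Pi)v']_{W'}\le\mu[v]_W+\|v'-Mv\|+\|\Pi v'\| ,
\]
and hence
\begin{equation}\label{eq:step}
[v']_{W''}\le\mu[v]_W+2\big(\|v'-Mv\|^2+\|H_iv'\|^2\big)^{1/2}.
\end{equation}

Fix an integer $K\ge1$. For $i\ge K$, start with $W=I$ at time $i-K$ and apply these two operations $K$ times to obtain $W_i$. For $i<K$, start at time $-1$ with $W=0$, $M_{-1}=0$ and $v_{-1}=0$. In both cases $\E\tr W_i\le n(1-\rho)^K$. Given $\mathbf{v}=(v_0,\dots,v_N)$, put $a_i=(\|(\bL\mathbf{v})_i\|^2+\|H_iv_i\|^2)^{1/2}$, with $a_i=0$ for $i<0$. By \eqref{eq:step}, $[v_i]_{W_i}\le2\sum_{k=0}^{K-1}\mu^ka_{i-k}$. Young's convolution inequality then gives
\[
I-\mathbf{W}\preceq4\Big(\frac{\mu^K}{\mu-1}\Big)^2(\bL^T\bL+\bH^T\bH),\qquad\mathbf{W}=\mathrm{diag}(W_0,\dots,W_N).
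\]
If $t\le(\mu-1)/(3\mu^K)$, every unit eigenvector $\mathbf{v}$ of $\bL^T\bL+\bH^T\bH$ with eigenvalue at most $t^2$ satisfies $\mathbf{v}^T\mathbf{W}\mathbf{v}\ge5/9$. Thus $\#\{k:\theta_k\le t\}\le2\tr\mathbf{W}$, which has expectation at most $2V(1-\rho)^K$. Taking the largest possible $K$ gives \eqref{eq:count}. If no $K\ge1$ is possible, the right hand side of \eqref{eq:count} exceeds one.

The matrices $\mathcal{A}_3$ and $\mathcal{A}_2$ are nonsingular, have $V$ negative eigenvalues, and have no eigenvalues in $(0,\tau_{min})$ (see Sections 3.2 and 3.3 of \cite{DLSL}). Eliminating the leading positive definite blocks of $\mathcal{A}_3+\varepsilon I$ leaves the Schur complement $\varepsilon I-\mathbf{C}$, where
\[
\mathbf{C}=\bL^T(\bD+\varepsilon I)^{-1}\bL+\bH^T(\bR+\varepsilon I)^{-1}\bH .
\]
By Sylvester's law of inertia, $\mathcal{A}_3$ has as many eigenvalues in $[-\varepsilon,\varepsilon]$ as $\mathbf{C}$ has in $(0,\varepsilon]$. The same holds for $\mathcal{A}_2$ with $\bR$ in place of $\bR+\varepsilon I$, and for $\mathcal{A}_1$ with $\mathbf{C}=\mathcal{A}_1$. In each case $\mathbf{C}\succeq(2\sigma^2)^{-1}(\bL^T\bL+\bH^T\bH)$. Now apply \eqref{eq:count} with $t^2=2\sigma^2\varepsilon$.
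\end{proof}

The independence assumption holds when the model is linearised about the background trajectory or about the truth. The power law holds for every $\rho>0$. The threshold appears in the mean of the reciprocal singular values.

\begin{cor}\label{cor:mean}
In the setting of Theorem~\ref{th:eig}, the exponent $\alpha$ in \eqref{eq:count} cannot be increased. The supremum of $V^{-1}\E\sum_k\theta_k^{-1}$ over $n$, $N$ and the matrices $M_i$ is finite if $\rho>1-1/\mu$ and infinite if $\rho<1-1/\mu$.
\end{cor}
\begin{proof}
Finiteness for $\alpha>1$ follows by integrating \eqref{eq:count}. For the other claims take $M_i=\mu I$. If $v_0$ is supported on components that are never observed, then $\mathbf{v}=(v_0,\mu v_0,\dots,\mu^Nv_0)$ satisfies $\bH\mathbf{v}=0$ and $\|\bL\mathbf{v}\|\le\mu^{-N}\|\mathbf{v}\|$. The expected number of such components is $n(1-\rho)^{N+1}$. So for $t=\mu^{-N}$, the left hand side of \eqref{eq:count} is at least $(1-\rho)t^\alpha/(N+1)$. Let $N\to\infty$.
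\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined how many direct observations weak constraint 4D-Var needs in the worst case over high-dimensional models with Lipschitz constant $\mu$. The critical observed fraction is $1-1/\mu$, and the limiting fraction of variables with uncontrolled errors is the number $\varphi^*$ in \eqref{eq:phistar}. The upper bounds hold for random networks, whereas the lower bound holds for all adaptive networks. In this worst-case sense, no targeting strategy improves on random placement, even if it knows the model. Table~\ref{tab:summary} lists the three regimes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Growth per step & Limit of $\Phi_n(U)$ & Range for $\rho=1/2$\\
\hline
$\log\mu\le-\log(1-\rho)$ & $0$ & $\mu\le2$\\
\hline
$-\log(1-\rho)<\log\mu<h(\rho)/(1-\rho)$ & positive root of $G(t)=t\log\mu$ & $2<\mu<4$\\
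\hline
$\log\mu\ge h(\rho)/(1-\rho)$ & $1-\rho$, the whole unobserved fraction & $\mu\ge4$\\
\hline
\end{tabular}
\caption{The worst-case expected fraction of variables with analysis error above $U\sigma$, as $n,U\to\infty$.}
\label{tab:summary}
\end{table}

These are worst-case statements. The constant $\mu$ is a global Lipschitz constant and can be much larger than the growth factor given by the leading Lyapunov exponent. The model in Section~\ref{sec:lower} is artificial, and a particular geophysical model may need far fewer observations. We have also not addressed how an admissible trajectory can be found efficiently.

We do not know whether the rate in Theorem~\ref{th:main}(a) is optimal, or what the exact threshold is in a fixed small dimension. It would also be useful to replace $\log\mu$ in Lemma~\ref{lem:rec} by the rate at which a given model can generate sparse error patterns, since this could lead to thresholds for individual models.

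\end{document}
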